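# The Optimal Exponent of Linear Formulations and Pure Dynamic Programs for Anchor-Robust Project Scheduling on Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anchor-Robust Project Scheduling Problem (AnchRobPSP) asks for a baseline schedule that meets a deadline, together with a maximum-weight set of jobs whose starting times survive every disruption. Series-parallel precedence graphs with $m$ arcs, integer data and a fixed uncertainty budget $\Gamma\ge1$ are considered. Bendotti, Chrétienne, Fouilhoux and Pass-Lanneau solve this case by dynamic programming in time $O(mL^{3\Gamma+3})$, where $L$ is the project length when all jobs are delayed. The best possible exponent is determined in two models: exact linear extended formulations, and recursions that only add and maximize anchoring weights. In both, size $O(mL^{3\Gamma+2})$ is achievable, and size $O(m^cL^{3\Gamma+2-\varepsilon})$ is impossible for all $c$ and $\varepsilon>0$. No complexity assumption is used. Finally, outside these models, integer weights of total $A\ge1$ can be handled in time $O(mA^{1+\varepsilon}L^{\omega\Gamma+1+\varepsilon})$, where $\omega$ is the matrix multiplication exponent.

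## 1 Introduction

A planner who books staff or equipment for a job wants its starting time to hold even if earlier jobs run late. Bendotti et al. (2019) modelled this need as AnchRobPSP. Under budgeted uncertainty they proved the problem NP-hard on a path, and gave a pseudo-polynomial algorithm for series-parallel graphs (their Theorem 8). Its running time has degree six for one disruption, and the degree grows by three with each further disruption. They remarked that the state space could be trimmed. This work determines how much can be gained.

The precedence graph $G$ is an acyclic digraph on $J\cup\{s,t\}$, where $J$ is the set of jobs. Job $i$ has processing time $p_i$, deviation $\hat\delta_i$ and anchoring weight $a_i$, all nonnegative, and $p_s=\hat\delta_s=0$. In a disruption, at most $\Gamma$ jobs take time $p_i+\hat\delta_i$. A baseline schedule is a schedule for $p$ with makespan at most the deadline $M$; one is assumed to exist. A set $H\subseteq J$ is *anchored* if there is a baseline schedule whose starting times on $H$ extend to a schedule under every disruption. AnchRobPSP is to maximize $a(H)$ over anchored sets.

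Throughout, $G$ is two-terminal series-parallel with $m$ arcs, and $p,\hat\delta,M$ are integral. The length of a longest $s$–$t$ path for $p+\hat\delta$ is denoted by $L$, and $L\ge1$. The budget $\Gamma\ge1$ is fixed, and hidden constants may depend on it.

Two models are studied.

* Let $\mathcal Q$ be the convex hull of the incidence vectors of anchored sets. An *extended formulation* is a linear system whose solution set projects onto $\mathcal Q$. Its size is its number of inequalities, and $\mathrm{xc}(\mathcal Q)$ is the minimum size.
* A *pure dynamic program* is a circuit of binary $\max$ and $+$ gates, fed with the weights $a_j$ and real constants, that outputs the optimum for every $a\ge0$. Its size is its number of gates. It may depend arbitrarily on $G,p,\hat\delta,\Gamma,M$.

The algorithm of Bendotti et al. (2019) is a pure dynamic program. It remains one after any pruning or reorganization of states that does not inspect the weights.

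Bendotti et al. (2021) described $\mathcal Q$ for box uncertainty, and for one disruption of uniform length when all paths are critical. Martin et al. (1990) showed how dynamic programs yield extended formulations. Lower bounds for pure dynamic programs go back to Jerrum and Snir (1982); see also Jukna (2015). Those for formulations build on Yannakakis (1991) and Fiorini et al. (2015). Gajarský et al. (2018) and Faenza et al. (2018) proved parameterized lower bounds for other polytopes. The result closest to our main tool is that of Kwan et al. (2022), who constructed low-dimensional polytopes whose extension complexity is almost their number of vertices. We know of no earlier bound of this kind for AnchRobPSP, and these results do not identify the exponent.

The contributions are as follows.

1. For every $\Gamma\ge1$, $c$ and $\varepsilon>0$, we construct series-parallel instances that admit neither extended formulations nor pure dynamic programs of size $O(m^cL^{3\Gamma+2-\varepsilon})$. The proof rests on a lower bound for functions of three linked arguments $\alpha$, $\beta$ and $\alpha+\beta$, which may be of separate interest.
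2. We match the bound with size $O(mL^{3\Gamma+2})$ in both models. The optimal exponent is thus exactly $3\Gamma+2$.
3. We show that an algorithm outside these models does better for small integer weights. For unit weights its exponent of $L$ is $\omega\Gamma+1+\varepsilon$.

Section 2 builds the hard instances. Section 3 proves the lower bounds, and Section 4 gives the algorithms.

## 2 Graph Models for the Hard Instances

### 2.1 A Path Criterion

Given an $s$–$t$ path $P$ and $H\subseteq J$, cut $P$ just before each job of $H$. Let $\ell_H(P)$ be the nominal length of $P$ plus, for each piece except the last, the sum of the $\Gamma$ largest deviations in that piece (all of them if there are fewer).

**Lemma 1.** *The set $H$ is anchored if and only if $\ell_H(P)\le M$ for every $s$–$t$ path $P$.*

*Proof.* Let $L^\Delta_{ij}$ and $L^0_{ij}$ be the worst-case and nominal longest $i$–$j$ path lengths. By Theorem 1(b) of Bendotti et al. (2019), $H$ is anchored if and only if
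$$L^\Delta_{sh_1}+L^\Delta_{h_1h_2}+\dots+L^\Delta_{h_{k-1}h_k}+L^0_{h_kt}\le M$$
for every chain $h_1,\dots,h_k$ in $H$. For the chain $H\cap P$, this sum is at least $\ell_H(P)$. Conversely, every such sum is realized by a path $P$ cut before some of its jobs in $H$. Cutting before the others cannot decrease it, since the sum of the $\Gamma$ largest deviations is subadditive. ∎

### 2.2 A Network of Wires

We first define an auxiliary network. Fix integers $r\ge2$ and $B\ge2$, and a set $D$ of integers with $0\in D\subseteq[0,B/2)$. Put
$$K=B^r,\qquad Z=B^{4\Gamma+4},\qquad \langle y\rangle=\sum_{i=0}^{r-1}y_iB^i .$$
The indices $0,\dots,r-1$ are called *positions*. On $(D-D)^r$, the map $y\mapsto\langle y\rangle$ is injective and satisfies $|\langle y\rangle|<K/2$.

There are three *hubs* $u\in\{1,2,3\}$. Hub $u$ has *registers* $(u,g)$ for $g=0,\dots,\Gamma$. Let $X$ be the set of families $x=(x_\rho)$, with one vector $x_\rho\in D^r$ per register, such that $x_{(1,0)}=0$. Then
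$$|X|=|D|^{(3\Gamma+2)r}.$$

There is a *test* for each pair of hubs $u<u'$ and each set $I$ of two positions. A *window* of this test is an array $\mu=(\mu_{\rho,i})$, indexed by the registers of $u$ and $u'$ and by $i\in I$. Its entries lie in $D-D$, and $\mu_{(u,0),i}=0$. The windows of a test are given distinct numbers $\mathrm{code}(\mu)\in\{0,\dots,Z-1\}$. The *window of $x\in X$* is defined by $\mu_{\rho,i}=x_{\rho,i}-x_{(u,0),i}$.

The nodes of the network are $s$, a final node $f$, the registers and the tests. Its arcs are called *wires*. Each wire carries at most $r$ sets of integers. A *choice* picks one element from every set of every wire, and the *value* of a wire is the sum of its picked elements. The wires are as follows.

**(W1)** For each $g$ there are wires $s\to(1,g)$ and $(1,0)\to(2,g)$ carrying the sets $B^iD$, one per position $i$. As an exception, $s\to(1,0)$ carries no set. There is also a wire $(3,g)\to f$ carrying the sets $-B^iD$.

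**(W2)** Let $z$ be the test $(u,u',I)$. There is a wire $\rho\to z$ for each register $\rho$ of $u$, and a wire $z\to\rho$ for each register $\rho$ of $u'$. The first set of this wire consists of the numbers
$$\pm\Big(\sum_{i\in I}\mu_{\rho,i}B^i-K\,\mathrm{code}(\mu)\Big),\qquad\mu\text{ a window of }z,$$
with sign $-$ for $\rho\to z$ and $+$ for $z\to\rho$. Distinct windows give distinct numbers. If $\rho\ne(u,0)$, the wire also carries $B^i(D-D)$ for each $i\notin I$.

Every wire value has absolute value below $KZ$, and every set has diameter at most $KZ$. An $s$–$f$ path of the network is called a *route*. Every wire lies on a route.

**Lemma 2.** *The choices for which every route has total value zero are in bijection with $X$. In the choice associated with $x$, every wire at a test picks the window of $x$.*

*Proof.* All routes have value zero if and only if there is a potential $\pi$, with $\pi(s)=\pi(f)=0$, such that each wire has value $\pi(\text{head})-\pi(\text{tail})$.

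Assume that $\pi$ exists. By (W1), $\pi(\rho)=\langle x_\rho\rangle$ for a unique $x\in X$. At a test $z=(u,u',I)$, the wire of $\rho$ picks a window $\mu^\rho$. Row $\rho$ of this window and the other picked elements form a vector $y_\rho\in(D-D)^r$ such that
$$\pi(\rho)-\pi(z)=\langle y_\rho\rangle-K\,\mathrm{code}(\mu^\rho),$$
and $y_{(u,0)}=0$. Subtracting the equation of $(u,0)$ gives
$$\langle y_\rho\rangle-\langle x_\rho-x_{(u,0)}\rangle=K\big(\mathrm{code}(\mu^\rho)-\mathrm{code}(\mu^{(u,0)})\big).$$
The left side has absolute value below $K$, so both sides vanish. Hence all wires at $z$ pick the same window, and $y_\rho=x_\rho-x_{(u,0)}$. This window is therefore that of $x$, and $x$ determines the whole choice.

Conversely, given $x\in X$, make the choice just described. It admits the potential $\pi(\rho)=\langle x_\rho\rangle$, $\pi(z)=\langle x_{(u,0)}\rangle+K\,\mathrm{code}(\mu)$, where $\mu$ is the window of $x$ at $z$. ∎

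### 2.3 A Series-Parallel Instance

The network is not series-parallel. We now merge the $\Gamma+1$ registers of each hub into one job, and use the uncertainty budget to keep them apart.

Let $E=6KZ$. A job is described by its pair $(p,\hat\delta)$, which is $(0,0)$ unless specified. Some jobs are designated *forced* and others *optional*. A set $H$ is *regular* if it contains all forced jobs and otherwise only optional jobs.

**Selectors.** Let $S=\{c_0<\dots<c_k\}$ be a set carried by a wire. Its selector is placed between two forced jobs. It is a chain of $\Gamma$ jobs $(0,E)$, followed by parallel jobs $o_0,\dots,o_k$ with $o_i=(0,c_i-c_0)$. The jobs $o_1,\dots,o_k$ are optional.

A regular set $H$ *picks* $c_i$, where $i$ is the largest index with $o_i\in H$, or $i=0$ if there is none. A path through $o_j$ collects $\Gamma E$ if $o_j\notin H$, and $\Gamma E+c_j-c_0$ otherwise. The largest contribution of the selector to $\ell_H$ is thus
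$$\Gamma E+c_i-c_0.\tag{1}$$
Paying a deviation for each anchored job is the idea behind the Knapsack reduction of Bendotti et al. (2019).

**Ports.** The *entry port* $g$ is a chain of $g$ jobs $(0,2E)$ and $\Gamma-g$ jobs $(E,0)$. The *exit port* $g'$ is a chain of $\Gamma-g'$ jobs $(0,2E)$ and $g'$ jobs $(E,0)$. When both lie in one piece that has no other deviation and is not the last, they contribute
$$(\Gamma-g+g')E+2E\min(\Gamma,\Gamma+g-g')=3\Gamma E-E|g-g'|.\tag{2}$$
For example, with $\Gamma=1$, equal ports contribute $3E$ and different ports contribute $2E$.

**The instance.** Create one job for each hub, one forced job for each test, and a forced job $f$ with an arc to $t$. Replace each wire $e$ by the series composition of:

1. exit port $g$, if the tail of $e$ is a register $(u,g)$;
2. a forced job;
3. for each set of $e$, its selector followed by a forced job;
4. a padding job $(p_e,0)$;
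5. entry port $g$, if the head of $e$ is a register $(u,g)$.

Wires incident to a register are attached to the job of its hub.

Give level $0$ to $s$, level $2u-1$ to the registers of hub $u$, level $2u$ to the tests $(u,u',I)$, and level $6$ to $f$. Let $d_e\ge1$ be the increase in level along $e$. Set $\Lambda=(r+4)\Gamma E$, $M=6\Lambda$, and
$$p_e=\Lambda d_e+\sum_{S\text{ carried by }e}(\min S-\Gamma E)-3\Gamma E\cdot\mathbf 1[\text{the head of }e\text{ is a register}].$$
Then $p_e\ge\Lambda-E-r\Gamma E-3\Gamma E\ge0$.

The graph is series-parallel. Indeed, each test with its wires is a series composition of two bundles of parallel wires. Hence the part $G_{uu'}$ made of the tests and wires joining hubs $u$ and $u'$ is series-parallel. The series composition of $G_{12}$ and $G_{23}$ is placed in parallel with $G_{13}$. The result is preceded and followed by bundles of wires, and the arc $(f,t)$ comes last.

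**Lemma 3.** *A regular set $H$ is anchored if and only if, for the choice picked by $H$, every route has value at most zero.*

*Proof.* An $s$–$t$ path of $G$ follows a sequence of at most six wires. Two consecutive wires either meet at a test, or enter and leave a hub through registers $(u,g)$ and $(u,g')$. By (1), (2) and the definition of $p_e$, the maximum of $\ell_H$ over the paths following a given sequence is
$$M+\sum_e\mathrm{value}(e)-E\sum_{\text{hubs crossed}}|g-g'|.$$
If some hub has $g\ne g'$, this is at most $M+6KZ-E=M$. The other sequences are exactly the routes. Lemma 1 concludes. ∎

By Lemma 2 and this computation, some regular set satisfies $\ell_H(P)\le M$ for all $P$. In particular a baseline schedule exists.

**Proposition 1.** *For fixed $\Gamma$ and $r$, the instance satisfies $m=O(B^{4\Gamma+4})$ and $L=O(B^{r+4\Gamma+4})$. Its polytope $\mathcal Q$ has a face with vertices $h(x)$, $x\in X$. For every test and window $\mu$, the indicator that $x$ has window $\mu$ is an affine function of $h(x)$.*

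*Proof.* There are $O(1)$ selectors, each with $O(Z)$ jobs. Every path has $O(1)$ jobs, each with $p+\hat\delta=O(E)$. This gives the two bounds.

The regular anchored sets are the vertices of a face $\mathcal Q_0$ of $\mathcal Q$. To each selector associate the affine function
$$c_0+\sum_{i\ge1}(c_i-c_{i-1})h_{o_i}.$$
On a regular set it is at most the picked element. Equality holds exactly when the anchored optional jobs of the selector form a prefix $o_1,\dots,o_i$, possibly empty.

Sum these functions over the selectors of a route, and then over all routes. By Lemma 3 the sum is at most zero on $\mathcal Q_0$. It is zero at a vertex exactly when every selector has prefix form and every route has value zero. By Lemmas 2 and 3, the vertices of the resulting face correspond to $X$.

On this face, the indicator that a selector picks $c_i$ is $h_{o_i}-h_{o_{i+1}}$, reading $h_{o_0}$ as $1$ and $h_{o_{k+1}}$ as $0$. Apply this to the first selector of a wire at the test. ∎

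## 3 Lower Bounds for Formulations and Dynamic Programs

Each test sees only differences of registers. If the differences from hub 1 to hub 2 and from hub 2 to hub 3 are $\alpha$ and $\beta$, then the three pairs of hubs see $\alpha$, $\beta$ and $\alpha+\beta$. No test sees both $\alpha$ and $\beta$, so the usual hard inequalities, which multiply arbitrary pairs of variables, are not directly available. We recover them through linear hashing.

### 3.1 A Hashing Lemma

Let $q$ be a prime and $V=\mathbb F_q^n$. Given a measure $\nu$ on $V^2$ and a linear map $T:V\to\mathbb F_q^d$, put
$$\nu_T(y,y')=\nu\{(\alpha,\beta):T\alpha=y,\ T\beta=y'\}.$$
The next lemma follows the standard Fourier method of finding an almost-period orthogonal to the large coefficients.

**Lemma 4.** *Let $R\ge1$ be an integer, $d=q^{2R}$, $\tau,\theta>0$, and $\lambda=(\lambda^1,\lambda^2)\in\mathbb F_q^2\setminus\{0\}$. Let $\nu\ge0$ have total mass at most $1$. Assume that every fibre of every map $(\alpha,\beta)\mapsto b_1\alpha+b_2\beta$ with $b_1\lambda^1+b_2\lambda^2\ne0$ has mass at most $\tau$. If $T$ is uniformly random, then, except with probability at most $q^{2dR}(\tau/\theta^2)^R$, there is a nonzero $\gamma\in\{0,1\}^d$ such that*
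$$|\nu_T(y+\lambda^1\gamma,\;y'+\lambda^2\gamma)-\nu_T(y,y')|\le2\theta\qquad\text{for all }y,y'.$$

*Proof.* An invertible $2\times2$ change of the variables $(\alpha,\beta)$ commutes with $T$. We may therefore assume $\lambda=(1,0)$. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and put
$$\hat\nu(\xi,\zeta)=\sum_{\alpha,\beta}\nu(\alpha,\beta)\chi(\xi\cdot\alpha+\zeta\cdot\beta).$$
The Fourier coefficient of $\nu_T$ at $(u,v)$ is $\hat\nu(T^\top u,T^\top v)$. Call $(u,v)$ *large* if this coefficient exceeds $\theta$ in modulus.

For fixed $b\in\mathbb F_q$ and $\zeta\in V$, and uniform $\xi\in V$, Parseval's identity gives
$$\mathbb E\,|\hat\nu(\xi,\zeta+b\xi)|^2=\sum_{w\in V}\Big|\sum_{\alpha+b\beta=w}\nu(\alpha,\beta)\chi(\zeta\cdot\beta)\Big|^2\le\tau.\tag{3}$$

Call a sequence $(u_1,v_1),(u_2,v_2),\dots$ *free* if each $u_j$ lies outside the span $W_{j-1}$ of all earlier $u$'s and $v$'s. Fix a free sequence, and condition on the restriction of $T^\top$ to $W_{j-1}$. This determines which earlier pairs are large. There are two cases.

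* If $v_j=w+bu_j$ with $w\in W_{j-1}$, apply (3) with $\xi=T^\top u_j$ and $\zeta=T^\top w$.
* Otherwise $u_j\notin W_{j-1}+\mathbb F_qv_j$. Condition also on $\zeta=T^\top v_j$, and apply (3) with $\xi=T^\top u_j$ and $b=0$.

In both cases $\xi$ is uniform, so $(u_j,v_j)$ is large with conditional probability at most $\tau/\theta^2$. By a union bound, a free sequence of $R$ large pairs exists with probability at most $q^{2dR}(\tau/\theta^2)^R$.

Assume that there is none. The span $W$ of a maximal free sequence of large pairs has dimension at most $2R-2$. It contains the first component of every large pair. Write a basis of $W$ as the rows of a matrix. Since $d=q^{2R}$, some $q$ columns are equal. Their indicator vector $\gamma$ is orthogonal to $W$.

By Fourier inversion, $\nu_T(y+\gamma,y')-\nu_T(y,y')$ is an average of one term per pair $(u,v)$. The terms of large pairs vanish because $u\cdot\gamma=0$. Every other term has modulus at most $2\theta$. ∎

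### 3.2 Generating the Nonnegative Local Functions

Let $Y\subseteq(V^2)^k$. For $x=((\alpha_i,\beta_i))_{i\le k}\in Y$, write
$$x_i^1=\alpha_i,\qquad x_i^2=\beta_i,\qquad x_i^3=\alpha_i+\beta_i.$$
A real function on $Y$ is *local* if it is a sum of functions, each depending only on one pair $(x_i^j,x_{i'}^j)$ with a common superscript $j$. The case $i=i'$ is allowed.

**Theorem 1.** *Fix a prime $q$, an integer $k\ge1$ and $\varepsilon>0$. If the cone generated by $\kappa$ nonnegative functions on $Y$ contains every nonnegative local function, then $\kappa=\Omega(|Y|\,|V|^{-\varepsilon})$. The hidden constant depends only on $q,k,\varepsilon$.*

The proof uses the squared counting function of Fiorini et al. (2015), and a corruption argument in the style of Razborov (1992).

*Proof.* Choose one nonzero vector on each of the $q+1$ lines through the origin of $\mathbb F_q^2$, and call these vectors *directions*. For a direction $\lambda$, put $\lambda^3=\lambda^1+\lambda^2$. At least two of $\lambda^1,\lambda^2,\lambda^3$ are nonzero. A *slot* is a pair $\sigma=(i,\lambda)$ with $i\le k$ and $\lambda$ a direction. There are $N=k(q+1)$ slots. Set
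$$R=\lceil4k^2/\varepsilon\rceil,\quad d=q^{2R},\quad c_0=q^{-2dN},\quad\theta=\frac{c_0}{16N^3},\quad\tau=|V|^{-\varepsilon/(2k)}.$$
Only $\tau$ depends on $n$.

*Step 1: a random local function.* For each slot $\sigma=(i,\lambda)$, draw a linear map $T_\sigma:V\to\mathbb F_q^d$ and vectors $y^1_\sigma,y^2_\sigma\in\mathbb F_q^d$, all uniformly and independently. Put $y^3_\sigma=y^1_\sigma+y^2_\sigma$ and
$$\Phi^j_\sigma(x)=T_\sigma x^j_i-y^j_\sigma\qquad(j=1,2,3).$$
Call $x$ *admissible in $\sigma$* if $\Phi^j_\sigma(x)\in\{0,\lambda^j\}^d$ for all three $j$.

This is equivalent to
$$(\Phi^1_\sigma(x),\Phi^2_\sigma(x))=(\lambda^1\gamma,\lambda^2\gamma)\quad\text{for some }\gamma\in\{0,1\}^d.$$
Indeed, if $\lambda^1$ or $\lambda^2$ is zero, the equivalence is immediate. Otherwise a coordinate equal to $(\lambda^1,0)$ or $(0,\lambda^2)$ is excluded, as its sum is neither $0$ nor $\lambda^3$. An admissible $x$ is *central in $\sigma$* if $\gamma=0$, and a *hit in $\sigma$* otherwise.

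Let $e^j_\sigma=\mathbf 1[\Phi^j_\sigma\ne0]$. On points admissible in $\sigma$, this is the indicator of a hit whenever $\lambda^j\ne0$. For any two slots $\sigma,\sigma'$, choose an index $j=j(\sigma,\sigma')$ at which both directions are nonzero. Define
$$F=1-\sum_\sigma e_\sigma^{j(\sigma,\sigma)}+\sum_{\sigma\ne\sigma'}e_\sigma^{j(\sigma,\sigma')}e_{\sigma'}^{j(\sigma,\sigma')}+N\sum_{\sigma=(i,\lambda)}\sum_{j=1}^3\mathbf 1\big[\Phi^j_\sigma\notin\{0,\lambda^j\}^d\big],$$
where the second sum runs over ordered pairs.

The function $F$ is local. If $x$ is admissible in every slot, then $F(x)=(\text{number of hits}-1)^2$. Otherwise $F(x)\ge1$. Hence $0\le F\le4N^2$. Let $C$ be the set of points that are central in every slot. Then $F=1$ on $C$, and $\mathbb E|C|=c_0|Y|$.

Normalize the nonzero generators to probability measures $\nu_\ell$ on $Y$. For each outcome of the random draws, write $F=\sum_\ell w_\ell\nu_\ell$ with $w_\ell\ge0$. Then
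$$w_\ell\,\nu_\ell(x)\le4N^2,\qquad\sum_\ell w_\ell\le4N^2|Y|,\qquad|C|=\sum_\ell w_\ell\,\nu_\ell(C).\tag{4}$$

*Step 2: splitting a generator.* Fix $\ell$. Call $x$ *$(i,\lambda)$-heavy* if the fibre of $\lambda^2\alpha_i-\lambda^1\beta_i$ through $x$ has $\nu_\ell$-mass greater than $\tau$. Call $x$ *exceptional* if, for every $i$, it is $(i,\lambda)$-heavy for at least two directions $\lambda$.

Each of these linear forms has fewer than $1/\tau$ heavy fibres, and two distinct forms determine $(\alpha_i,\beta_i)$. The number of exceptional points is therefore at most
$$(q+1)^{2k}\tau^{-2k}=(q+1)^{2k}|V|^\varepsilon.$$

For $\sigma=(i,\lambda)$, let $Y_{\ell,\sigma}$ be the set of points that are not $(i,\lambda')$-heavy for any $\lambda'\ne\lambda$. Every nonexceptional point belongs to some $Y_{\ell,\sigma}$.

*Step 3: a generator puts little mass on $C\cap Y_{\ell,\sigma}$.* Fix $\ell$ and $\sigma=(i,\lambda)$, and condition on the draws of all other slots. Restrict $\nu_\ell$ to the points of $Y_{\ell,\sigma}$ that are central in all other slots. Let $\nu$ be the image of this restriction under $x\mapsto(\alpha_i,\beta_i)$.

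By the definition of $Y_{\ell,\sigma}$, the measure $\nu$ satisfies the hypothesis of Lemma 4 for $\lambda$. Let $\mathcal F_{\ell,\sigma}$ be the event that the conclusion of that lemma fails for $T_\sigma$. Since $\tau^R\le|V|^{-2k}\le1/|Y|$,
$$\Pr[\mathcal F_{\ell,\sigma}]\le q^{2dR}\theta^{-2R}/|Y|.$$

Suppose that $\mathcal F_{\ell,\sigma}$ does not occur and that
$$\nu_\ell(C\cap Y_{\ell,\sigma})=\nu_{T_\sigma}(y^1_\sigma,y^2_\sigma)>2\theta.$$
Then the shifted cell given by Lemma 4 has positive mass. So some $x$ with $\nu_\ell(x)>0$ is a hit in $\sigma$ and central in all other slots. At this point $F(x)=0$, which forces $w_\ell=0$. Thus, in all cases,
$$w_\ell\,\nu_\ell(C\cap Y_{\ell,\sigma})\le2\theta w_\ell+4N^2|Y|\cdot\mathbf 1[\mathcal F_{\ell,\sigma}].$$

*Step 4: summation.* Use (4) for the exceptional points and Step 3 for the others. Taking expectations gives
$$c_0|Y|\le4N^2(q+1)^{2k}|V|^\varepsilon\,\kappa+8\theta N^3|Y|+4N^3q^{2dR}\theta^{-2R}\,\kappa .$$
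The middle term equals $c_0|Y|/2$. The result follows. ∎

### 3.3 Application to AnchRobPSP

**Theorem 2.** *For every fixed $\Gamma\ge1$, $c\ge1$ and $\varepsilon\in(0,1)$, there is a sequence of series-parallel instances with budget $\Gamma$ along which*
$$\frac{\mathrm{xc}(\mathcal Q)}{m^cL^{3\Gamma+2-\varepsilon}}\longrightarrow\infty.$$

*Proof.* Choose a prime $q$ and an integer $r\ge2$ such that
$$q\ge(2q)^{1-\varepsilon/(6\Gamma+4)},\qquad\varepsilon r/2>(c+3\Gamma+2)(4\Gamma+4)+1.$$
Let $n\to\infty$. Take $B=(2q)^n$, and let $D$ be the set of integers in $[0,B)$ whose base-$2q$ digits are all below $q$. Then $D\subseteq[0,B/2)$ and $|D|=q^n$. Consider the instance of Section 2.

Every element of $D-D$ has a unique base-$2q$ expansion with $n$ digits in $\{1-q,\dots,q-1\}$. Reducing these digits modulo $q$ defines a map $\psi:D-D\to V$. This map is bijective on $D$, and $\psi(b-b')=\psi(b)-\psi(b')$ for $b,b'\in D$.

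Associate with $x\in X$ one pair $(\alpha,\beta)$ for each position $i$ and each $(g_1,g_2,g_3)\in\{0,\dots,\Gamma\}^3$:
$$\alpha=\psi(x_{(2,g_2),i})-\psi(x_{(1,g_1),i}),\qquad\beta=\psi(x_{(3,g_3),i})-\psi(x_{(2,g_2),i}).$$
Since $x_{(1,0)}=0$, these pairs determine $x$. We thus identify $X$ with a set $Y\subseteq(V^2)^k$, where $k=r(\Gamma+1)^3$.

Any two of the $\alpha$'s are determined by the window of $x$ at a single test between hubs 1 and 2. The same holds for the $\beta$'s with hubs 2 and 3, and for the sums $\alpha+\beta$ with hubs 1 and 3. By Proposition 1, every local function is therefore an affine function of $h(x)$.

We now use the factorization argument of Yannakakis (1991). Take an extended formulation of $\mathcal Q$ with $\mathrm{xc}(\mathcal Q)$ inequalities. Adding equations restricts it to the face of Proposition 1. Fix a preimage of each vertex $h(x)$. The slacks of the inequalities at these preimages are nonnegative functions on $X$. By Farkas' lemma, they generate, together with the constant $1$, a cone containing every affine function of $h(x)$ that is nonnegative on the face.

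Theorem 1, applied with exponent $1$, gives
$$\mathrm{xc}(\mathcal Q)+1=\Omega(|X|/|V|)=\Omega\big(B^{(3\Gamma+2-\varepsilon/2)r-1}\big).$$
On the other hand, Proposition 1 gives
$$m^cL^{3\Gamma+2-\varepsilon}=O\big(B^{(3\Gamma+2-\varepsilon)r+(c+3\Gamma+2)(4\Gamma+4)}\big).$$
By the choice of $r$, the first exponent of $B$ is the larger. ∎

Note that, when $\Gamma$ is part of the input, no formulation of size polynomial in $m$ and $L$ can exist.

The passage from circuits to formulations is known (Martin et al. 1990; Hertrich and Loho 2024). We include the argument.

**Corollary 1.** *Theorem 2 also holds with $\mathrm{xc}(\mathcal Q)$ replaced by the minimum size of a pure dynamic program.*

*Proof.* Consider such a circuit with $S$ gates. The optimum is positively homogeneous in $a$. Scaling $a$ to infinity shows that all constants may be replaced by zero.

Send one unit of flow backwards from the output. A $+$ gate passes all the flow it receives to each of its two operands. A $\max$ gate splits its flow into two nonnegative parts. These rules form a linear system with at most $2S$ inequalities. Let $h'_j$ be the total flow reaching the input $a_j$.

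For given weights, $a\cdot h'$ equals the output minus a sum of nonnegative losses. There is one loss for each operand of a $\max$ gate, equal to its flow times the difference between the gate's value and the operand's value. The losses vanish when the flow follows maximizing operands. So the maximum of $a\cdot h'$ is the optimum of AnchRobPSP for every $a\ge0$.

Subsets of anchored sets are anchored. Hence $\mathcal Q=\{h:0\le h\le h'\text{ for some flow}\}$, and $\mathrm{xc}(\mathcal Q)\le2S+2|J|\le2S+2m$. ∎

## 4 Algorithms for Series-Parallel Precedence Graphs

### 4.1 A Matching Dynamic Program and Formulation

The recursion below is that of Bendotti et al. (2019). The saving comes from its invariance under a common shift of all times.

A *labelling* for $H$ assigns a vector $b_j\in\mathbb Z^{\Gamma+1}$ to every vertex $j$, with $b_s=0$ and $b_t^\Gamma\le M$, such that
$$b_j^\gamma\ge b_i^\gamma+p_i\ \ (\gamma\le\Gamma),\qquad b_j^\gamma\ge b_i^{\gamma+1}+p_i+\hat\delta_i\ \ (\gamma<\Gamma)\qquad\text{for every arc }(i,j),\tag{5}$$
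and $b_j^\Gamma\ge b_j^\gamma$ for all $j\in H$ and all $\gamma$. These inequalities are the arcs of the layered graph of Bendotti et al. (2019). Their Theorem 2(b) states that $H$ is anchored if and only if the longest $s^\Gamma$–$t^\Gamma$ path in this graph has length at most $M$.

Thus a labelling certifies that $H$ is anchored. Conversely, for anchored $H$, let $b_j^\gamma$ be the longest path length from any copy of $s$ to $j^\gamma$. A path to $t^\Gamma$ that starts in a lower layer can be raised, up to its first return to layer $\Gamma$, so as to start at $s^\Gamma$. Hence $b_t^\Gamma\le M$, and we obtain a labelling with all entries in $[0,L]$.

**Theorem 3.** *For fixed $\Gamma$, every series-parallel instance has a pure dynamic program and an extended formulation of size $O(mL^{3\Gamma+2})$.*

*Proof.* Write $b_j=b_j^\Gamma\mathbf 1+u_j$. It suffices to consider $u_j\in U=\{-L,\dots,L\}^\Gamma\times\{0\}$. The anchoring condition at $j$ becomes $u_j\le0$.

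Take a binary decomposition tree of $G$, which has $2m-1$ nodes. The *state* of a node with terminals $i,j$ is $(u_i,u_j,d)$, where $d=b_j^\Gamma-b_i^\Gamma\in\{-L,\dots,L\}$. The *configurations* of a node are as follows.

* At an arc, a configuration is a state satisfying (5). This condition depends on the state only.
* At a parallel composition, it is a state, which is passed to both children.
* At a series composition with middle job $k$, it consists of states $(u,u',d')$ and $(u',u'',d'')$ for the children, and a bit $h_k$. The node has state $(u,u'',d'+d'')$, which must be in range. The value $h_k=1$ is allowed only if $u'\le0$.

At the root we require $u_s=0$ and $d\le M$. A consistent family of configurations yields a labelling for $\{k:h_k=1\}$. Conversely, every labelling with entries in $[0,L]$ yields such a family. Each node has $O(L^{3\Gamma+2})$ configurations.

The best weight for a node and a state is the maximum, over the configurations with that state, of the children's best weights, plus $a_kh_k$ at a series node. States with no completion are discarded; this does not depend on $a$. We obtain the pure dynamic program.

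For the formulation, take a nonnegative variable per configuration, with total mass one at the root. For every child and every state, require that the parent's configurations and the child's configurations give this state the same mass. Every consistent family gives a solution. Every solution is an average of consistent families, as is seen by sampling configurations from the root downwards. Projecting onto the masses of the events $h_k=1$ therefore gives $\mathcal Q$. ∎

### 4.2 A Faster Algorithm for Small Weights

The lower bounds do not constrain arbitrary algorithms. We now use the polynomial encoding of $(\max,+)$ products (Alon et al. 1997).

**Theorem 4.** *Fix $\Gamma$ and $\varepsilon>0$. On series-parallel graphs with integer anchoring weights of total $A\ge1$, AnchRobPSP is solvable in time $O(mA^{1+\varepsilon}L^{\omega\Gamma+1+\varepsilon})$.*

*Proof.* Compute the tables of Theorem 3. Arcs and parallel compositions require $O(L^{2\Gamma+1})$ operations each.

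At a series composition with middle job $k$, let $W_1,W_2$ be the tables of the children. Form the $|U|\times|U|$ polynomial matrices
$$P_j[u,u']=\sum_d\xi^{W_j(u,u',d)}\eta^{d+L}\qquad(j=1,2),$$
omitting discarded states. Let $P_0$ be diagonal, with entry $\xi^{a_k}$ if $u'\le0$ and entry $1$ otherwise. All coefficients are nonnegative. So the new table entry at $(u,u'',d)$ is the largest power of $\xi$ in the coefficient of $\eta^{d+2L}$ of $(P_1P_0P_2)[u,u'']$. The state is discarded if this coefficient is zero.

The degrees are at most $A$ in $\xi$ and $4L$ in $\eta$, and the coefficients are $L^{O(1)}$. Substituting powers of two for $\xi$ and $\eta$ gives integer matrices of order $O(L^\Gamma)$, with entries of $O(AL\log(L+1))$ bits. Fast matrix and integer multiplication give the stated bound. An optimal set is recovered by backtracking. ∎

Note that $\omega<2.372$ (Alman et al. 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI 2026). For unit weights and $\Gamma=1$, the published bound already yields time $O(m^{2+\varepsilon}L^{3.38})$, compared with $O(mL^6)$ previously.

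## 5 Conclusion

For fixed $\Gamma$, the exponent $3\Gamma+3$ of the series-parallel algorithm can be lowered by exactly one within pure dynamic programming. The same exponent $3\Gamma+2$ is optimal for exact linear formulations, even if any polynomial dependence on the number of arcs is allowed. The reason is that a single job can transmit $\Gamma+1$ independent numbers, one for each amount of budget already spent. Three jobs can interact in pairs, and only one common time shift is redundant.

Two questions remain. Matrix multiplication lowers the exponent for small weights, but no running-time lower bound for unrestricted algorithms is proved here. It is also open whether semidefinite formulations can have a smaller exponent than linear ones.
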